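# How much noise makes a linear program regular? The delta method for affine moment inequalities in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bounds that are values of linear programs with estimated coefficients, allowing flat faces, redundant constraints and growing dimension. It determines how large a random perturbation of the objective and the right-hand side must be for the ordinary delta method to work. There are three results: (i) with bounded multipliers, the threshold is $w/\sqrt n$, where $w$ is the Gaussian width of the parameter and multiplier sets, exactly for Gaussian data with independent rows and up to one logarithm for approximately Gaussian data; (ii) with unbounded multipliers, the threshold in fixed dimension is $n^{-1/4}$; (iii) a simple confidence bound for the sharp, unperturbed value is uniformly valid in every dimension without constraint qualifications, and is equivalent to the Wald bound for almost all programs near any given one. The main tool is a bound on the Jacobian of a monotone map in terms of the Gaussian width of its range.

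## 1. Introduction

Sharp bounds in partially identified models are often values of linear programs with estimated coefficients. Regression with an interval-valued outcome is one example. If the program has unique primal and dual solutions, the sample value is asymptotically normal, and its standard error is easily computed from the solver's output. A flat optimal face or a redundant constraint can destroy this approximation, and so can being close to either.

Two repairs restore a Gaussian limit. Gafarov (2025) adds a vanishing quadratic penalty. His theory assumes a fixed dimension and a uniform linear independence constraint qualification (LICQ). Cho and Russell (2024) avoid LICQ by adding random noise to the objective and the right-hand side. Their noise does not vanish, so their inference concerns an enlarged identified set. Gafarov points out that no theory says how much noise a given sample size requires. He also suggests that nonregularity, although severe in his high-dimensional simulations, should matter little for a randomly chosen objective.

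Both remarks lead to one question. Almost every linear program is regular (Spingarn and Rockafellar, 1979), but this says nothing about sample size. With $d$ variables and $k$ constraints, the value function can have exponentially many pieces, and sampling error can cross many of them. How far must an arbitrary program be moved at random before the delta method works?

I give three answers.

First, let $\varepsilon$ be the noise per coordinate, and let $w$ be the sum of the Gaussian widths of the normalized parameter and multiplier sets. For Gaussian data, the worst-case error of the usual linear expansion, on the $n^{-1/2}$ scale, is of order $w/(\varepsilon\sqrt n)$, up to one logarithm. This holds for every choice of the two sets. The constraint matrix is arbitrary, estimated, and not perturbed. One always has $w\le\sqrt d+\sqrt k$, and $w$ is logarithmic for sets of probability vectors. The expansion holds even when the sample program almost never finds the right vertex.

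Second, the familiar rate $n^{-1/2}$ is misleading without a bound on the multipliers. In fixed dimension, noise of the Cho–Russell type yields a uniform expansion over all correctly specified models if and only if $n^{1/4}\varepsilon\to\infty$. Under a uniform Slater condition, the requirement is $n^{1/2}\varepsilon\to\infty$.

Third, uniform validity costs nothing to first order at typical programs. I give a confidence bound for the sharp value that adds no noise and is valid for every sub-Gaussian model, whatever $d$ and $k$ are. It matches the Wald bound on all but a vanishing fraction of the programs around any given one, at any scale sufficiently above $w^2/\sqrt n$.

The paper is structured as follows. Section 2 gives the setup, an example and the related literature. Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm tr}$ is the sum of singular values. $C$ denotes an absolute constant unless stated otherwise. The *Gaussian width* of a compact set $S$ is $w(S)=E\max_{s\in S}Y's$, with $Y$ standard normal. Comparison with a two-point set gives $\operatorname{diam}S\le\sqrt{2\pi}\,w(S)$.

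## 2. Setup, motivating example, and related literature

### 2.1. Sharp bounds and perturbed programs

We observe i.i.d. copies $W_1,\dots,W_n$ of a $k\times(d+1)$ matrix $W$ with mean $M=(A|b)$. A known compact convex set $\Theta$ collects the deterministic restrictions. The sharp lower bound on $c'\theta$ is
$$\underline v=\min\{c'\theta:\theta\in\Theta,\ A\theta\le b\}.$$

Let $\Lambda$ be a compact convex set of nonnegative multipliers. Equalities are handled by leaving the signs of their multipliers free. Then
$$\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}\{c'\theta+\lambda'(A\theta-b)\}\le\underline v,\tag{1}$$
with equality whenever $\Lambda$ contains a Lagrange multiplier. If some $\theta\in\Theta$ satisfies every inequality with slack $s>0$, evaluating the Lagrangian there shows that every multiplier obeys
$$\|\lambda\|_1\le|c|\operatorname{diam}(\Theta)/s.\tag{2}$$

**Assumption 1.** $\Theta$ and $\Lambda$ lie in the Euclidean unit balls, and $\Lambda$ contains $0$ and a unit vector.

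This fixes the units of $\theta$ and of the objective. Put $w=w(\Theta)+w(\Lambda)$. Then $(2\pi)^{-1/2}\le w\le\sqrt d+\sqrt k$. If $\Lambda$ lies in the $\ell_1$ unit ball, as (2) suggests, $\sqrt k$ can be replaced by $\sqrt{2\log2k}$. The same applies to $d$ when $\theta$ is a probability vector.

**Assumption 2.** $E\exp\langle U,W-M\rangle\le\exp(|U|^2/2)$ for every matrix $U$.

Write $\tilde\theta=(\theta',-1)'$ and $Z=n^{-1/2}\sum_i(W_i-M)$. Let $G=(G_1,G_2)$ be standard normal in $\mathbb R^{d+k}$ and independent of the data. The perturbed Lagrangian and its sample analog are
$$L(\theta,\lambda)=(c+\varepsilon G_1)'\theta+\lambda'(A\theta-b-\varepsilon G_2),\qquad \hat L=L+n^{-1/2}\lambda'Z\tilde\theta .$$

Let $v$ and $\hat v$ be their saddle values on $\Theta\times\Lambda$. Let $z_*=(\theta_*,\lambda_*)$ and $\hat z=(\hat\theta,\hat\lambda)$ be saddle points. These are almost surely unique when $\varepsilon>0$ (Lemma 1). The error of the delta method is
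$$R_n=\sqrt n(\hat v-v)-\lambda_*'Z\tilde\theta_* .$$
For $z=(\theta,\lambda)$, let $\sigma(z)$ and $\sigma_n(z)$ be the population and sample standard deviations of $\lambda'W\tilde\theta$.

The noise has two readings.

- The econometrician adds it on purpose. It then moves the target by $O_p(\varepsilon w)$.
- The true program has objective $c+\varepsilon G_1$ and right-hand side $b+\varepsilon G_2$. Probability over $G$ then measures the fraction of programs near $(c,b)$ that have a given property.

### 2.2. Motivating example: a flat face of high dimension

Let $\theta=(\theta_1,u)$ with $u\in S$. Minimize $\theta_1$ subject to $E[X]'u\le\theta_1$, where $X$ is standard normal. All of $S$ is optimal. For this illustration, perturb only the objective coefficients on $u$ and suppose the bounds on $\theta_1$ are slack. Then
$$v=\min_{u\in S}\varepsilon G'u,\qquad\hat v=\min_{u\in S}(\varepsilon G+n^{-1/2}Z)'u .$$
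For large $\varepsilon\sqrt n$,
$$\sqrt n\,E(\hat v-v)=-\sqrt n\Big(\sqrt{\varepsilon^2+1/n}-\varepsilon\Big)w(S)\approx-\frac{w(S)}{2\varepsilon\sqrt n}.$$
The noise must therefore exceed sampling error by a factor $w(S)$.

For a cube inscribed in the unit ball, $w(S)$ is of order $\sqrt d$. The population and sample solutions differ in about $d/(\pi\varepsilon\sqrt n)$ coordinates. When $\sqrt d\ll\varepsilon\sqrt n\ll d$, the bias vanishes although the sample vertex is almost always wrong. A proof that recovers the optimal basis cannot reach the threshold.

### 2.3. Review of existing results

Shapiro (1991) derived the generally non-Gaussian limit of the sample value. Hirano and Porter (2012) and Fang and Santos (2019) describe the resulting obstacles to estimation and to the bootstrap.

Several recent papers allow estimated constraint matrices without LICQ. Voronin (2025), Goff and Mbakop (2025), and Cox, Shi and Shimizu (2025) obtain uniform validity under conditioning or rank restrictions. Budanova and Mbakop (2026) obtain it from known bounds on the parameter, with pointwise root-$n$ excess length. Belloni, Bugni and Chernozhukov (2018) and Bai et al. (2026) give valid tests in growing dimension. To my knowledge, none of these gives a noise threshold, or a Gaussian expansion of the sample value in growing dimension without a regularity condition.

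The second reading of the noise is the smoothed analysis of Spielman and Teng (2004). Beier and Vöcking (2006) and Friedlander (2026) study the stability of discrete optima under random costs. Lemma 1 is an isolation lemma of that kind, proved by a Gaussian smoothing argument familiar from Abernethy et al. (2014).

Alberti and Ambrosio (1999) show that monotone maps have locally bounded variation. What I need is the dependence of that variation on the geometry, which Lemma 2 supplies. Its proof combines Stein's second-order identity with a change of variables of the type used by Talagrand (1996). Inference through estimated near-optimal sets follows Chernozhukov, Lee and Rosen (2013).

## 3. Main results

### 3.1. The noise threshold

Define
$$\kappa=\frac{w}{\varepsilon\sqrt n},\qquad\ell=\log\big(2\min\{d,k\}\big),\qquad\|U\|_\circ=\max_{\Theta\times\Lambda}|\lambda'U\tilde\theta| .$$

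Non-Gaussian data enter through $\eta_n=\inf E\|Z-Z^\circ\|_\circ$. The infimum is over couplings in which $Z^\circ$ is a mean-zero, 1-Lipschitz function of a standard normal vector. Thus $\eta_n=0$ if $W$ is Gaussian, or is itself a 1-Lipschitz image of a standard normal vector.

In general $\eta_n\le C(q^5/n)^{1/6}$ with $q=k(d+1)$. To see this, smooth a Lipschitz test function at Gaussian scale $t$, at cost $Ct\sqrt q$. Lindeberg's replacement then costs $Cq^{3/2}/(t^2\sqrt n)$. Optimize over $t$ and use Kantorovich duality.

**Theorem 1.** *Under Assumptions 1 and 2, for all $d,k,n,A,b,c$ and all $\varepsilon>0$,*
$$E|R_n|+E|\hat z-z_*|\le C(\kappa\ell+\eta_n).$$
*If $W$ is Gaussian with independent rows, the bound improves to $C\kappa$.*

*Proof.* See Appendix A.3.

**Corollary 1.** *Fix $\sigma_0>0$. Consider any sequence of such models with $\varepsilon\le1$ and $\kappa\ell+\eta_n\to0$. Then $\sigma_n(\hat z)-\sigma(z_*)\to_p0$, and*
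$$\mathbf 1\{\sigma(z_*)\ge\sigma_0\}\,\sup_x\Big|P\Big(\frac{\sqrt n(\hat v-v)}{\sigma_n(\hat z)}\le x\,\Big|\,G\Big)-\Phi(x)\Big|\to_p0 .$$

*Proof.* See Appendix A.6.

When $\eta_n\to0$, it always suffices that $n\varepsilon^2\gg(d+k)\ell^2$. If both sets lie in $\ell_1$ unit balls, $n\varepsilon^2\gg\log^3(d+k)$ suffices.

The next theorem shows that the width is the right quantity for each pair of sets separately.

**Theorem 2.** *For all $\Theta,\Lambda$ satisfying Assumption 1, all $n$ and all $\varepsilon>0$, there are an objective $c$ and a Gaussian $W$ with independent entries, satisfying Assumption 2, such that*
$$|ER_n|\ge\tfrac15\min\{\kappa,w\},\qquad\operatorname{Var}R_n\le10 .$$

*Proof.* See Appendix A.4.

Because the variance is bounded, $R_n\to_p0$ forces $ER_n\to0$ in these models. For Gaussian data with independent rows, the expansion therefore holds uniformly **if and only if $\varepsilon\sqrt n/w\to\infty$**. If $\min\{\kappa,w\}\to\infty$, the sample value need not even be root-$n$ consistent for $v$.

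### 3.2. Programs with unbounded multipliers

Cho and Russell do not restrict the multipliers. To analyze a scheme of their type, fix $d\ge2$, $k\ge1$ and $\Theta=[-1,1]^d$. Write equalities as pairs of inequalities. Draw $(\nu,\xi)$ uniformly from $[0,1]^{d+k}$, independently of the data, and solve
$$\min\{(e_1+\varepsilon\nu)'\theta:\theta\in\Theta,\ A\theta\le b+\varepsilon\xi\}.\tag{3}$$
In this subsection, $v,\hat v,z_*,\hat z$ and $R_n$ refer to (3) and its sample analog. Assumptions 1 and 2 are dropped.

Fix $\bar M\ge k+1$. Let $\mathcal P_0$ contain all distributions with $E|W|^2\le\bar M$ and a nonempty identified set. Let $\mathcal P_1\subset\mathcal P_0$ contain those for which some $\theta\in\Theta$ has slack $1/2$ in every inequality.

Say that a sequence $\varepsilon_n$ *regularizes* a class if, uniformly over the class, the sample program is solvable with probability approaching one and
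$$\frac{|R_n|+|\hat\lambda-\lambda_*|}{1+|\lambda_*|}+|\hat\theta-\theta_*|\to_p0 .$$
The denominator accounts for the growth of the standard error with the multiplier.

**Theorem 3.** *Let $0<\varepsilon_n\to0$. The sequence regularizes $\mathcal P_0$ if and only if $n^{1/4}\varepsilon_n\to\infty$. It regularizes $\mathcal P_1$ if and only if $n^{1/2}\varepsilon_n\to\infty$.*

*Proof.* See Appendix A.5.

The exponent $1/4$ has a simple source. Slack of order $\varepsilon$ permits multipliers of order $1/\varepsilon$. Sampling error in $A$ then tilts the effective objective by $1/(\varepsilon\sqrt n)$, and the added tilt $\varepsilon$ must dominate this.

Theorem 3 concerns the Gaussian expansion. A conservative interval may still cover the unperturbed bound when the expansion fails.

### 3.3. Uniformly valid inference on the sharp bound

Return to Assumptions 1 and 2. Fix $\alpha\in(0,1/2)$ and $\sigma_0>0$, and let $q_\alpha=\Phi^{-1}(1-\alpha)$. Choose $\gamma=\gamma_n\to\infty$ as slowly as desired, and put $\delta=\gamma w/\sqrt n$. Define
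$$\hat K=\Big\{(\theta,\lambda)\in\Theta\times\Lambda:\ \max_{l\in\Lambda}\hat L(\theta,l)-\min_{t\in\Theta}\hat L(t,\lambda)\le2\delta\Big\},$$
$$\mathrm{CB}=\hat v-n^{-1/2}\Big(q_\alpha\max\{\sigma_n(\hat z),\sigma_0\}+\gamma\,w(\hat K)\Big).$$
The width $w(\hat K)$ can be simulated. When $\Theta$ and $\Lambda$ are polytopes, each draw requires one linear program.

**Theorem 4.** *Consider any sequence of models satisfying Assumptions 1 and 2, with no restriction on $d$ and $k$.*

*(i) With $\varepsilon=0$, $\liminf_nP(\mathrm{CB}\le\underline v)\ge1-\alpha$ and $v-\mathrm{CB}=O_p(\gamma w/\sqrt n)$.*

*(ii) If the program is drawn as in Section 2.1 and $\varepsilon\sqrt n/(\gamma^3w^2)\to\infty$, then $R_n\to_p0$ and*
$$\sqrt n(\mathrm{CB}-v)=\lambda_*'Z\tilde\theta_*-q_\alpha\max\{\sigma(z_*),\sigma_0\}+o_p(1).$$

*Proof.* See Appendix A.6.

Part (i) is uniform because the sequence is arbitrary. It covers flat faces and redundant constraints at the same time.

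Part (ii) uses the second reading of the noise, under which computing CB requires neither $\varepsilon$ nor $G$. It says that CB behaves like the Wald bound of someone who knows the primal and dual solutions. Here $v$ is the sharp bound whenever $\Lambda$ contains a multiplier of the drawn program. No Gaussian coupling is needed. For two $\ell_1$ balls, the condition is only $\varepsilon\sqrt n\gg\gamma^3\log(d+k)$.

## 4. Conclusion

The noise needed to make a linear program statistically regular is governed by Gaussian width and by the size of the multipliers. It does not depend on the number of bases or on the conditioning of the constraint matrix in any other way.

The results have limits. The lower bounds concern the sample value, so a debiased estimator might need less noise. I do not know whether the factor $\ell$ is necessary, or whether $w^2$ can be reduced in Theorem 4. A model that is degenerate for structural reasons may belong to the exceptional set in Theorem 4(ii), and then only part (i) applies. Finite-sample tuning is not studied here.

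## References

Abernethy, J., C. Lee, A. Sinha and A. Tewari (2014). Online linear optimization via smoothing. *COLT*.

Alberti, G. and L. Ambrosio (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift* 230.

Bai, Y., K. Ponomarev, A. Santos, A. Shaikh, M. Tabord-Meehan and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

Bellec, P. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Belloni, A., F. Bugni and V. Chernozhukov (2018). Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.

Budanova, S. and E. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

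Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Cho, J. and T. Russell (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *Journal of Business & Economic Statistics* 42.

Cox, G., X. Shi and Y. Shimizu (2025). Testing inequalities linear in nuisance parameters. Working paper.

Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86.

Friedlander, M. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Gafarov, B. (2025). Simple subvector inference on sharp identified set in affine models. *Journal of Econometrics*. arXiv:1904.00111.

Goff, L. and E. Mbakop (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

Hirano, K. and J. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

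Houdré, C. and V. Pérez-Abreu (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Annals of Probability* 23.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30.

Spielman, D. and S.-H. Teng (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51.

Spingarn, J. and R. T. Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research* 4.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

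## Appendix A. Detailed proofs

Put $\tau=n^{-1/2}$ and $g=-(c+\varepsilon G_1,\varepsilon G_2)$. Then $g\sim N(g_0,\varepsilon^2I)$ and
$$L(\theta,\lambda)=\lambda'M\tilde\theta-g_1'\theta+g_2'\lambda .$$
Write $V(M,g)$ for the value, so that $\hat v=V(M+\tau Z,g)$. The upper bounds below hold for every $M$ and every mean $g_0$.

The saddle-point inequalities give $\hat v\le\hat L(\theta_*,\hat\lambda)$ and $v\ge L(\theta_*,\hat\lambda)$, with the reverse inequalities at $(\hat\theta,\lambda_*)$. Writing $Z_A$ for the first $d$ columns of $Z$, we obtain
$$\lambda_*'Z_A(\hat\theta-\theta_*)\le R_n\le(\hat\lambda-\lambda_*)'Z\tilde\theta_* .\tag{A.1}$$

### A.1. Width of the near-optimal set

Let $u(x)=\max_{s\in S}\{x's+\psi(s)\}$, with $S$ compact and $\psi$ continuous. If $x\sim N(x_0,\varepsilon^2I)$ and $Y$ is an independent standard normal vector, then
$$Eu(x+tY)-Eu(x)\le\frac{t^2w(S)}{2\varepsilon}.\tag{A.2}$$
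Indeed, with $\varepsilon'=\sqrt{\varepsilon^2+t^2}$, the left side equals $E[u(x_0+\varepsilon'Y)-u(x_0+\varepsilon Y)]$. This is at most $(\varepsilon'-\varepsilon)w(S)$.

Define
$$\Theta_\delta=\{\theta:\max_\lambda L(\theta,\lambda)\le V+\delta\},\qquad\Lambda_\delta=\{\lambda:\min_\theta L(\theta,\lambda)\ge V-\delta\}.$$
Let $K_\delta\subset\Theta_\delta\times\Lambda_\delta$ be the set of pairs with duality gap at most $\delta$.

**Lemma 1.** *For any compact convex $\Theta,\Lambda$ and any $\delta\ge0$,*
$$Ew(\Theta_\delta)\le\sqrt{2\delta w(\Theta)/\varepsilon},\qquad Ew(\Lambda_\delta)\le\sqrt{2\delta w(\Lambda)/\varepsilon}.$$
*In particular, $Ew(K_\delta)\le2\sqrt{\delta w/\varepsilon}$, and the saddle point is almost surely unique.*

*Proof.* Fix $g_1$. The function $u(g_2)=V(M,g)$ has the form above with $S=\Lambda$. For $\lambda\in\Lambda_\delta$,
$$u(g_2+tY)\ge u(g_2)-\delta+tY'\lambda .$$
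Maximize over $\lambda$, take expectations and use (A.2). This gives $Ew(\Lambda_\delta)\le\delta/t+tw(\Lambda)/(2\varepsilon)$. Take the infimum over $t>0$. For $\Theta_\delta$, apply the argument to $-V$ as a function of $g_1$. Uniqueness is the case $\delta=0$. ∎

### A.2. The Jacobian of a monotone map

A map $f$ is *monotone* if $(f(x)-f(y))'(x-y)\ge0$ for all $x,y$. The symmetric part of its Jacobian is then positive semidefinite and is controlled by its trace. The difficulty is the antisymmetric part, which in a linear program contains the inverse of the optimal basis matrix.

**Lemma 2.** *Let $S\subset\mathbb R^m$ be compact, and let $f:\mathbb R^m\to S$ be Lipschitz and monotone. Let $J=Df(Y)$ with $Y$ standard normal. Suppose the antisymmetric part of $J$ has rank at most $\rho$ almost surely, where $\rho\ge1$. Then*
$$E\operatorname{tr}J\le w(S),\qquad E|J|\le7w(S),\qquad E\|J\|_{\rm tr}\le Cw(S)\log(2\rho).$$

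*Proof.* Write $\omega=w(S)$, which we may assume is positive. Let $\Delta=\operatorname{diam}S$, and translate so that $0\in S$. Decompose $J=P+N$, with $P$ symmetric and $N$ antisymmetric. Put $T=\operatorname{tr}J$. Since $P\succeq0$, we have $|P|\le\|P\|_{\rm tr}=T$. Gaussian integration by parts gives $ET=E\,Y'f(Y)\le\omega$.

*Step 1: the Frobenius norm.* Stein's second-order identity for Lipschitz maps (Bellec and Zhang, 2021) states that
$$E(Y'f-T)^2=E|f|^2+E\operatorname{tr}(J^2).$$
Here $\operatorname{tr}(J^2)=|P|^2-|N|^2\le T^2-|N|^2$. The terms $ET^2$ cancel, leaving
$$E|N|^2\le\Delta^2+2E[T\,Y'f].$$

Let $h(y)=\max_{s\in S}y's$. It is nonnegative and $\Delta$-Lipschitz. Using $T\ge0$, integration by parts and the Gaussian Poincaré inequality,
$$E[T\,Y'f]\le E[Th]=E[h\,Y'f]-E[\nabla h'f]\le Eh^2+\Delta^2\le\omega^2+2\Delta^2 .$$
Since $\Delta^2\le2\pi\omega^2$, we get $E|N|^2\le34\omega^2$. Hence $E|J|\le7\omega$.

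*Step 2: a determinant bound.* Fix $t,r>0$. By Sudakov's inequality (Vershynin, 2018, Section 7.4), $S$ has an $r$-net $\mathcal N\subset S$ with $\log\#\mathcal N\le C\omega^2/r^2$. Let $p(x)$ be a net point closest to $f(x)$.

By monotonicity, the map $x\mapsto x+t(f(x)-p(x))$ is injective on each set where $p$ is constant. Apply the change-of-variables formula to the standard normal density on each such set, and sum. This yields
$$E\Big[\det(I+tJ)\exp\big(-tY'(f-p)-\tfrac12t^2|f-p|^2\big)\Big]\le\#\mathcal N .$$
We have $E\,Y'(f-p)\le2\omega$. Jensen's inequality with $r^2=\omega/t$ gives
$$E\log\det(I+tJ)\le C\omega^2/r^2+2t\omega+t^2r^2/2\le Ct\omega .$$

Moreover, $\det(I+tJ)\ge\det(I+tN)$. To see this, note that the derivative of $\log\det(I+tN+aP)$ in $a\ge0$ is $\operatorname{tr}[(I+tN+aP)^{-1}P]$. It is nonnegative because the inverse has positive definite symmetric part.

*Step 3: the trace norm.* Let $s_i$ be the singular values of $N$, and put
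$$F(t)=E\sum_i\log(1+t^2s_i^2)=2E\log\det(I+tN).$$
Steps 1 and 2, with Jensen's inequality, give
$$F(t)\le\min\big\{34t^2\omega^2,\ Ct\omega,\ \rho\log(1+34t^2\omega^2)\big\}.$$
Since $\int_0^\infty t^{-2}\log(1+t^2s^2)\,dt=\pi s$, we have $\pi E\|N\|_{\rm tr}=\int_0^\infty t^{-2}F(t)\,dt$.

Use the three bounds on $(0,1/\omega]$, $(1/\omega,\rho/\omega]$ and $(\rho/\omega,\infty)$, respectively. Each piece contributes at most $C\omega\log(2\rho)$. Adding $E\|P\|_{\rm tr}\le\omega$ completes the proof. ∎

### A.3. Proof of Theorem 1

I use two facts about a standard normal vector $X$ and Lipschitz maps $F,\phi$ into a Euclidean space. The first is Pisier's (1986) inequality,
$$E|F(X)-EF(X)|\le\tfrac\pi2E|DF(X)|.\tag{A.3}$$
The second is the covariance identity (Houdré and Pérez-Abreu, 1995). If $E\phi(X)=0$, then
$$E\langle F(X),\phi(X)\rangle=\int_0^1E\langle DF(X),D\phi(X_r)\rangle\,dr,\tag{A.4}$$
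where $X_r=rX+\sqrt{1-r^2}X^*$ and $X^*$ is an independent copy of $X$.

In Steps 1–5, suppose that $Z=\phi(X)$ with $\phi$ mean zero and 1-Lipschitz. Also add $\mu(|\theta|^2-|\lambda|^2)/2$ to the Lagrangian, with $\mu>0$. None of the final bounds will depend on $\mu$. Write $E_Z$ for expectation given $g$.

*Step 1: derivatives.* The saddle point $z=z(M,g)$ is the unique solution of
$$\big((A'\lambda,-M\tilde\theta)+\mu z-g\big)'(y-z)\ge0\quad\text{for all }y\in\Theta\times\Lambda .$$
Adding these inequalities for two values of $g$ shows that $z(M,\cdot)$ is monotone and $1/\mu$-Lipschitz.

For a matrix $U$, put $T_zU=(-U_A'\lambda,U\tilde\theta)$, so that $|T_zU|\le\sqrt3|U|$. The same variational inequality gives
$$z(M+U,g)=z\big(M,\ g+T_{z(M+U,g)}U\big).$$
Thus $z$ is Lipschitz in $M$. Wherever $z(M,\cdot)$ has Jacobian $J$ at $g$, the derivative of $z$ in $M$ exists and equals $JT_z$.

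By the argument for (A.1) and continuity of $z$,
$$\nabla_MV=\lambda\tilde\theta',\qquad\nabla_gV=(-\theta,\lambda).$$
The map $z\mapsto\lambda\tilde\theta'$ is $\sqrt3$-Lipschitz. So the Hessian $H$ of $V$ in $M$ satisfies $\|H\|_{\rm tr}\le3\|J\|_{\rm tr}$.

Symmetry of the Hessian in $g$ gives, almost everywhere,
$$J=\begin{pmatrix}P_1&B\\-B'&P_2\end{pmatrix},\qquad P_1,P_2\succeq0 .$$
The antisymmetric part has rank at most $2\min\{d,k\}$. Apply Lemma 2 to $y\mapsto z(M,g_0+\varepsilon y)$. For **every** $M$,
$$E|J(M,g)|\le7w/\varepsilon,\qquad E\|J(M,g)\|_{\rm tr}\le Cw\ell/\varepsilon.\tag{A.5}$$

Since $g$ is independent of $Z$, these bounds also hold at $M+sZ$ for every $s$. For each $(s,X)$, differentiability holds at almost every $g$. Fubini's theorem therefore justifies the chain rules below.

*Step 2: concentration of the solution.* Let $\bar z=(\bar\theta,\bar\lambda)=E_Z\hat z$. The derivative of $\hat z$ in $X$ is $\tau JT_{\hat z}D\phi$. By (A.3) and (A.5),
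$$E|\hat z-\bar z|\le C\kappa .$$

*Step 3: bias of the value.* Let $\beta(g)=E_ZV(M+\tau Z,g)-V(M,g)$. Then
$$\beta(g)=\int_0^\tau E_Z\langle\nabla_MV(M+sZ,g),Z\rangle\,ds .$$
The operator norm of $D\phi$ is at most one. By (A.4), the integrand is therefore at most $sE_Z\|H(M+sZ,g)\|_{\rm tr}$ in absolute value. Hence, for every $g_0$,
$$E|\beta(g)|\le C\tau\kappa\ell.\tag{A.6}$$

Now suppose $Z$ is Gaussian with independent rows. The integrand then equals $sE_ZH[U,U]$, where $U$ is an independent copy of $Z$ that is also averaged out. With $(u_1,u_2)=T_zU$,
$$H[U,U]=u_2'P_2u_2-u_1'P_1u_1-2u_1'Bu_2 .$$
Average over $U$. The first two terms contribute at most $2\operatorname{tr}J$ in absolute value. Independence of the rows gives $|E[u_1u_{2j}]|\le\sqrt2|\lambda_j|$. By Cauchy–Schwarz, the last term contributes at most $2\sqrt2|B|$. The first two bounds of Lemma 2 then give (A.6) without $\ell$.

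*Step 4: bias of the solution.* The function $E_ZV(M+\tau Z,g)$ is convex in $g_2$, with gradient $\bar\lambda$. For an independent standard normal $Y\in\mathbb R^k$, write $g^+=(g_1,g_2+\tau Y)$. Convexity gives
$$\tau Y'(\bar\lambda-\lambda_*)\le\beta(g^+)-\beta(g)+\big[V(M,g^+)-V(M,g)-\tau Y'\lambda_*\big].$$
The bracket is nonnegative, and by (A.2) its mean is at most $\tau\kappa/2$. Bound (A.6) applies to $g^+$ conditionally on $Y$.

Take positive parts and use $E(Y'a)_+=|a|/\sqrt{2\pi}$. This gives $E|\bar\lambda-\lambda_*|\le C\kappa\ell$. The same argument for $-V$ as a function of $g_1$ bounds $E|\bar\theta-\theta_*|$. Together with Step 2,
$$E|\hat z-z_*|\le C\kappa\ell .$$

*Step 5: the remainder.* We have $E_ZR_n=\beta(g)/\tau$. The gradient of $R_n$ in $X$ has norm at most $\sqrt3|\hat z-z_*|$. By (A.3), (A.6) and Step 4, $E|R_n|\le C\kappa\ell$. Steps 4 and 5 inherit the factor $\ell$ only through (A.6).

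*Step 6: removing the simplifications.* Let $\mu\downarrow0$. The values converge. The regularized saddle points have duality gap at most $\mu$ in the original programs, so they converge almost surely by compactness and uniqueness. Fatou's lemma preserves the bounds.

For general $Z$, take a coupling with $Z^\circ$ that is independent of $G$, and put $e=\|Z-Z^\circ\|_\circ$. Replacing $Z$ by $Z^\circ$ changes $R_n$ by at most $2e$. Also, $\hat z$ has duality gap at most $2\tau e$ in the program with error $Z^\circ$. Conditionally on $(Z,Z^\circ)$, Lemma 1 bounds the expected distance between the two solutions by $C\sqrt{\kappa e}\le C(\kappa+e)$. Take expectations, and then the infimum over couplings. ∎

### A.4. Proof of Theorem 2

Let $S$ lie in the unit ball, with support function $h$. For independent standard normal vectors $Y$ and $X$, put
$$Q_S=\tau^{-1}\big[h(\varepsilon Y+\tau X)-h(\varepsilon Y)\big].$$
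Let $\varepsilon'=\sqrt{\varepsilon^2+\tau^2}$ and $Y^*=(\varepsilon Y+\tau X)/\varepsilon'$. By homogeneity,
$$\tau Q_S=\varepsilon\big(h(Y^*)-h(Y)\big)+(\varepsilon'-\varepsilon)h(Y^*).$$
It follows that
$$EQ_S=\frac{\varepsilon'-\varepsilon}{\tau}\,w(S)\ge\frac{w(S)}{1+\sqrt2}\min\{\tau/\varepsilon,1\}.$$

The Hermite expansion and $1-r^j\le j(1-r)$ give
$$E\big(h(Y^*)-h(Y)\big)^2\le2(1-\varepsilon/\varepsilon')E|\nabla h|^2\le\tau^2/\varepsilon^2 .$$
Also $\operatorname{Var}h(Y^*)\le1$ and $\varepsilon'-\varepsilon\le\tau$. So $Q_S$ has standard deviation at most 2.

Take $c=0$. There are two cases.

If $w(\Lambda)\ge w/2$, let the first $d$ columns of $W$ be zero and the last column be standard normal. Then $\sqrt n(\hat v-v)$ has the law of $Q_\Lambda$.

Otherwise $w(\Theta)\ge w/2$. Let the first $d$ columns have independent standard normal entries. Let the last column be the constant $-t\lambda_0$, where $\lambda_0\in\Lambda$ is a unit vector. On $\Lambda$,
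$$t\lambda'\lambda_0\le t-t|\lambda-\lambda_0|^2/2 .$$
Fixing $\lambda=\lambda_0$ therefore changes each value by at most $(\tau|Z|+\varepsilon|G_2|)^2/(2t)$. As $t\to\infty$, $\sqrt n(\hat v-v)$ converges in mean square to a variable with the law of $-Q_\Theta$.

In both cases, the linear term has mean zero and variance at most one. Since $2(1+\sqrt2)<5$ and $(2+1)^2<10$, the theorem follows, with $t$ large in the second case. ∎

### A.5. Proof of Theorem 3

In this proof, constants may depend on $d$, $k$ and $\bar M$.

*Sufficiency.* Fix $p>0$. On $\mathcal P_0$, program (3) has a point with slack $\varepsilon\min_j\xi_j$. On $\mathcal P_1$, it has a point with slack $1/2$. By (2) and Chebyshev's inequality, there is a constant $C_p\ge1$ such that, with probability at least $1-p$,
$$|Z|\le C_p,\qquad|\lambda_*|\le R .$$
Here $R=C_p/\varepsilon$ on $\mathcal P_0$ and $R=C_p$ on $\mathcal P_1$. In either case the hypothesis gives $R/(\varepsilon\sqrt n)\to0$.

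For $r=1,2,4,\dots$ with $r\le2R$, restrict the multipliers to $\Lambda^r=\{\lambda\ge0:|\lambda|\le4r\}$. When $|Z|\le C_p$, every sample saddle point on $\Theta\times\Lambda^r$ has population duality gap at most $\delta_r=CC_pr/\sqrt n$.

Let $\Theta^r_{\delta_r}$ and $\Lambda^r_{\delta_r}$ be the near-optimal sets of the restricted population program. The uniform density on the cube is at most a constant times the standard normal density. So Lemma 1 applies up to a constant, and
$$E\sum_r\Big(\operatorname{diam}\Theta^r_{\delta_r}+r^{-1}\operatorname{diam}\Lambda^r_{\delta_r}\Big)\le C\sum_r\sqrt{\frac{C_pr}{\varepsilon\sqrt n}}\le C\sqrt{\frac{C_pR}{\varepsilon\sqrt n}}\to0 .$$

Choose $r$ with $r/2<\max\{1,|\lambda_*|\}\le r$. Then $z_*$ solves the restricted population program. Every restricted sample solution therefore satisfies
$$|\hat\theta-\theta_*|=o_p(1),\qquad|\hat\lambda-\lambda_*|=o_p(r).$$

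With probability approaching one, all these solutions have $|\hat\lambda|<4r$. By concavity, they solve the unrestricted sample program. That program has no other solutions, because its solution set is convex. Now (A.1) gives $R_n=o_p(r)$. Finally let $p\downarrow0$.

*Necessity.* Let the first inequality be
$$-a\theta_1+E[X]\theta_2\le0,\qquad X\sim N(0,1),$$
with $a\in(0,1]$ deterministic. Let the other inequalities be $0\le1$.

If $\varepsilon<a$, the population solution of (3) has $\theta_2=-1$. Its only nonzero multiplier is $\lambda_1=(1+\varepsilon\nu_1)/a\ge1$. Put $u=\varepsilon\nu_2/\lambda_1\le\varepsilon a$. On the event $|\bar X_n|+\varepsilon\le a$, eliminating $\theta_1$ gives
$$\hat v-v=-\lambda_1\big(|\bar X_n+u|-u\big),$$
and therefore
$$R_n=-2\lambda_1\max\{0,\ -\sqrt n\bar X_n-\sqrt n\,u\}.$$

If $n^{1/4}\varepsilon$ is bounded along a subsequence, take $a=2(\varepsilon+n^{-1/4})$. The model lies in $\mathcal P_0$ for large $n$. If $\sqrt n\,\varepsilon$ is bounded along a subsequence, take $a=1$. That model lies in $\mathcal P_1$.

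In both cases, the event above has probability approaching one and $\sqrt n\,u$ is bounded. Since $\sqrt n\bar X_n$ is standard normal, $R_n/(1+\lambda_1)$ does not converge to zero in probability. ∎

### A.6. Proofs of Corollary 1 and Theorem 4

I use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If a centered process on a compact Euclidean set $S$ has increments $X_s-X_t$ with sub-Gaussian norm at most $|s-t|$, then $E\sup_{s,t}|X_s-X_t|\le Cw(S)$.

Condition on $G$. Let $K\subset\Theta\times\Lambda$ be compact, contain $z_*$, and lie within distance $r$ of $z_*$. Assumption 2 and the comparison theorem give
$$E\|Z\|_\circ\le Cw,\tag{A.7}$$
$$E\sup_K\Big\{|\lambda_*'Z_A(\theta-\theta_*)|+|(\lambda-\lambda_*)'Z\tilde\theta_*|\Big\}\le Cw(K),\tag{A.8}$$
$$E\sup_K|\sigma_n(z)-\sigma_n(z_*)|\le C\big(r+w(K)/\sqrt n\big).\tag{A.9}$$

For (A.9), the triangle inequality bounds the supremum by
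$$n^{-1/2}\sup_{|a|\le1,\ z\in K}\ \sum_ia_i\langle\lambda\tilde\theta'-\lambda_*\tilde\theta_*',\,W_i-M\rangle .$$
Index this process by $(ra,z)$. Its increments have sub-Gaussian norm at most $C$ times the Euclidean distance, and the index set has width at most $r\sqrt n+w(K)$.

The centered variable $\lambda_*'(W-M)\tilde\theta_*$ has uniformly bounded fourth moment. So $\sigma_n(z_*)-\sigma(z_*)\to_p0$ uniformly.

*Proof of Corollary 1.* Theorem 1 gives $R_n\to_p0$ and $|\hat z-z_*|\to_p0$. Also $w/\sqrt n=\kappa\varepsilon\to0$. Apply (A.9) to the points within distance $r$ of $z_*$, and then let $r\downarrow0$. This gives $\sigma_n(\hat z)-\sigma(z_*)\to_p0$. On $\{\sigma(z_*)\ge\sigma_0\}$, apply the Berry–Esseen theorem to $\lambda_*'Z\tilde\theta_*$ conditionally on $G$. Slutsky's lemma completes the proof. ∎

*Proof of Theorem 4.* Let $K=K_\delta$, and fix any population saddle point $z_*$. The sample and population duality gaps differ by at most $2\tau\|Z\|_\circ$. By (A.7), with probability at least $1-C/\gamma$,
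$$\hat z\in K\subset\hat K .$$

The radius of $K$ is at most $\sqrt{2\pi}\,w(K)$. Combine (A.1), (A.8), (A.9) and Markov's inequality. With probability $1-O(1/\gamma)$,
$$|R_n|+q_\alpha|\sigma_n(\hat z)-\sigma_n(z_*)|\le\gamma w(K)\le\gamma w(\hat K).\tag{A.10}$$

(i) On this event,
$$\sqrt n(\mathrm{CB}-v)\le\lambda_*'Z\tilde\theta_*-q_\alpha\max\{\sigma_n(z_*),\sigma_0\}.$$
Along any subsequence on which $\sigma(z_*)\to\sigma_\infty$, the first term converges in law to $N(0,\sigma_\infty^2)$. The right side is therefore positive with limiting probability at most $\alpha$. Coverage follows because $v\le\underline v$ by (1).

The rate follows from $|\hat v-v|\le\tau\|Z\|_\circ$, the bounds (A.7) and (A.9), and $w(\hat K)\le w$.

(ii) Apply Lemma 1 to the sample program, conditionally on $Z$:
$$E[\gamma w(\hat K)]\le2\gamma\sqrt{2\delta w/\varepsilon}=\sqrt{\frac{8\gamma^3w^2}{\varepsilon\sqrt n}}\to0 .$$
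By (A.10), both $R_n$ and $\sigma_n(\hat z)-\sigma_n(z_*)$ converge to zero in probability. Substituting into the definition of CB gives the expansion. ∎
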